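# Exact Performance Ratios and Limits of Approximation for Stochastic Multi-Dimensional Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequencing of jobs that have one random component on each of $m$ machines. One order, fixed in advance, is used on all machines, and the expected total completion time is to be minimised. Patkar, Poojari and Porwal gave a greedy strategy with guarantee $m$ and an LP based strategy with guarantee $2m$. We determine both worst case ratios for every $m\ge2$. The greedy ratio is exactly $m$. The LP ratio, taken over all optimal LP solutions, is exactly $2m-1$. Both lower bounds hold with independent processing times taking at most two values.

The problem itself allows much better. For explicitly listed scenarios we obtain ratio 2 for every $m$, and for independent, finitely supported times a randomised ratio $2+\varepsilon$. In the scenario model, each ratio below 2 is NP-hard to achieve on some fixed number of machines, and two machines already rule out an approximation scheme unless P = NP.

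## 1 Problem Description

An assembled product, such as a composite bearing, is ready when the last of its components has been made. If each component has a dedicated machine, the product is a vector job. Sequencing such jobs to minimise total completion time is also known as the concurrent open shop problem.

The approximability of the deterministic problem is well understood. Ratio 2 can be achieved by linear programming or combinatorially (Mastrolilli et al., 2010). Smaller constants are ruled out under the Unique Games Conjecture (Bansal and Khot, 2010), and in fact unless P = NP (Sachdeva and Saket, 2013). For a fixed number of machines there is a polynomial time approximation scheme (Cheng et al., 2011).

Random processing times were considered in (Patkar et al., 2005), where two strategies are analysed. The first solves the linear ordering relaxation of (Potts, 1980) with mean processing times. Its guarantee is 4 for two machines and two scenarios, and $2m$ in general. The second always appends the job with the earliest expected completion time, extending a deterministic rule studied in (Leung et al., 2005). Its guarantee is $m$. The worst greedy examples reported by Patkar et al. are deterministic and have ratio 1.5 for $m=2$ and $\sqrt m$ for $m>2$. We know of no later improvement of these stochastic guarantees, and of no matching examples.

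Section 2 shows that the greedy guarantee cannot be improved at all, and that choosing several jobs at a time does not help. It also shows that the LP guarantee can be improved by exactly 1.

Section 3 shows that the best constant for the scenario problem is 2, unless P = NP. The algorithm is a short extension of the deterministic analysis of (Hall et al., 1997). Related ratios are 2 for monotone submodular ordering costs (Iwata et al., 2012) and $2+\varepsilon$ for preemptive scheduling under packing constraints (Lindermayr et al., 2025). Our costs need not be submodular. Unlike the deterministic hardness results, ours hold for a fixed number of machines.

### 1.1 Problem definition

INDICES

$i,j$ = jobs, of which there are $n$,

$k$ = machines, of which there are $m\ge 2$.

DATA

$p_j^k\ge0$ = random processing time of job $j$ on machine $k$, with finite mean $\bar p_j^k$,

$X^k(S)=\sum_{j\in S}p_j^k$ = load of the job set $S$ on machine $k$, with mean $\bar X^k(S)$,

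$F(S)=E[\max_k X^k(S)]$ = expected time needed to finish $S$.

VARIABLES

$\Pi$ = a permutation of the jobs, used on every machine and chosen before any processing time is observed.

OBJECTIVE

Minimise $\mathrm{cost}(\Pi)=\sum_{i=1}^nF(\{\Pi_1,\dots,\Pi_i\})$.

This is the objective of (Patkar et al., 2005). We denote its minimum by $\mathrm{OPT}$.

### 1.2 Terms

In the *scenario model*, the input lists the possible processing time matrices and their probabilities. In the *independent model*, all the $p_j^k$ are mutually independent, and the input lists a finite distribution for each.

The *worst case ratio* of a strategy on $m$ machines is the supremum of $\mathrm{cost}(\Pi)/\mathrm{OPT}$ over all instances and all schedules that the strategy may return.

We write $\Delta(j\mid R)=F(R\cup\{j\})-F(R)$. The function $F$ is monotone and subadditive, and it satisfies

$$\max_k\bar X^k(S)\le F(S)\le\sum_k\bar X^k(S),\tag{1}$$

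$$F(S)\le\max_k\bar X^k(S)+\sum_k\sqrt{\operatorname{Var}X^k(S)}.\tag{2}$$

The last inequality follows from $\max_kX^k\le\max_k\bar X^k+\sum_k|X^k-\bar X^k|$.

## 2 Exact ratios of the two known strategies

### 2.1 Analysis of the LP based strategy

**Formulation** The *mean value strategy* solves the LP

$$\text{minimise }\sum_jC_j$$

subject to

$$C_j\ge\bar p_j^k+\sum_{i\ne j}\bar p_i^k\,x_{ij}\quad\forall j,k,\tag{3a}$$

$$x_{ij}+x_{ji}=1,\quad x_{ij}\ge0\quad\forall i\ne j.\tag{3b}$$

It then orders the jobs by nondecreasing $C_j$. Let $Z$ be the optimal value. By (1), $Z\le\mathrm{OPT}$.

**Two single machine inequalities** For the next two claims, suppose that $x$ satisfies (3b), that $a_1,\dots,a_n\ge0$, and that

$$C_1\le\dots\le C_n,\qquad C_j\ge a_j+\sum_{i\ne j}a_ix_{ij}\quad\forall j.\tag{4}$$

Put $A_j=a_1+\dots+a_j$. The first claim is standard (Hall et al., 1997).

*Claim 1.* For every $r$, we have $\sum_{j\le r}a_jC_j\ge\sum_{j\le r}a_jA_j$ and $A_r\le2C_r$.

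*Proof.* By (4) and (3b),

$$A_rC_r\ge\sum_{j\le r}a_jC_j\ge\sum_{j\le r}a_j^2+\sum_{i<j\le r}a_ia_j=\sum_{j\le r}a_jA_j\ge A_r^2/2.\qquad\square$$

The guarantee $2m$ discards the slack $2C_j-A_j$. We show that this slack pays for a whole second schedule. The blocks in the proof are those of the chain decomposition of (Sidney, 1975).

*Claim 2.* There is a single machine order for the processing times $a_j$ whose completion times $D_j$ satisfy $\sum_jD_j\le\sum_j(2C_j-A_j)$.

*Proof.* Write $a(B)=\sum_{j\in B}a_j$. Split $1,\dots,n$ into consecutive blocks by repeatedly removing the longest initial segment $B$ that minimises $\alpha_B=a(B)/|B|$. These averages strictly increase from block to block. A first block of average zero stays in front and can be ignored, so assume that all averages are positive.

Within a block, the partial sums of $a_j-\alpha_B$ are nonnegative and the full sum is zero. Since $C_j$ is nondecreasing, summation by parts gives

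$$\sum_{j\in B}C_j\ge\alpha_B^{-1}\sum_{j\in B}a_jC_j.$$

The factors $\alpha_B^{-1}$ decrease. A second summation by parts, using Claim 1 at the ends of the blocks, therefore gives

$$\sum_jC_j\ge\sum_B\alpha_B^{-1}\sum_{j\in B}a_jA_j.$$

Let $s_B$ be the total processing time before $B$. By the Cauchy–Schwarz inequality,

$$2\sum_{j\in B}a_jA_j=2s_Ba(B)+a(B)^2+\sum_{j\in B}a_j^2\ge a(B)\big(2s_B+a(B)+\alpha_B\big).$$

Hence

$$2\sum_jC_j\ge\sum_B\Big(|B|\big(2s_B+a(B)\big)+a(B)\Big).\tag{5}$$

Now reverse the order inside each block. For $j\in B$, the new completion time satisfies $A_j+D_j=2s_B+a(B)+a_j$. Thus the right side of (5) equals $\sum_j(A_j+D_j)$. $\square$

**Upper bound** Number the jobs in the order $\Pi$ returned by the strategy, and put $A_j^k=\bar X^k(\{1,\dots,j\})$. Apply Claim 2 to the means on each machine $k$, obtaining completion times $D_j^k$. Let $D_j^*=\max_kD_j^k$.

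In the order found for machine $k$, all jobs $i$ with $D_i^*\le D_j^*$ finish by time $D_j^*$. Their mean load on that machine is therefore at most $D_j^*$. So sorting by $D_j^*$ gives a feasible solution of (3) with completion variables $D_j^*$, and

$$Z\le\sum_jD_j^*\le\sum_{k,j}D_j^k\le2mZ-\sum_{k,j}A_j^k.$$

Together with (1), this yields

$$\mathrm{cost}(\Pi)\le\sum_{k,j}A_j^k\le(2m-1)Z\le(2m-1)\,\mathrm{OPT}.$$

No assumption on the joint distribution was used.

**Worst case example** Let $K$ be a large odd integer, and put

$$N=K^2,\qquad\theta=\frac{N}{N+1},\qquad b=\frac{2\theta}{K+1}.$$

There are two classes of jobs. Here and later, unspecified components are zero.

- Each of $N$ *safe* jobs has deterministic time $2/(N+1)$ on machine 1.
- Each of $K$ *risky* jobs has a component on each of the machines $2,\dots,m$. These components independently equal $b/\delta$ with probability $\delta$, and 0 otherwise.

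Summing (3a) for machine 1 over the safe jobs shows that their $C_j$ total at least $N$. Machine 2 likewise gives a total of at least $K\theta$ for the risky jobs. Both bounds are attained by the feasible solution with all $x_{ij}=1/2$, with $C_j=1$ for safe jobs and $C_j=\theta$ for risky jobs. This solution is therefore optimal, and it places every risky job first.

Consider the prefix consisting of all risky jobs and $s$ safe jobs, and let $\delta\to0$. With probability tending to 1, all risky components vanish. Each of the $(m-1)K$ risky components is the only nonzero one with probability $(1-o(1))\delta$. Hence the value of $F$ on this prefix is at least

$$\frac{2s}{N+1}+(m-1)Kb-o(1).$$

The schedule therefore costs at least $N(1+(m-1)Kb)-o(1)$. Placing the safe jobs first costs at most $N+2mK$, by (1). As $K\to\infty$ we have $Kb\to2$ and $K/N\to0$, so the ratio approaches $2m-1$.

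The example can also be realised with $m$ scenarios. For $k=2,\dots,m$, scenario $k$ has probability $\delta$ and gives every risky job time $b/\delta$ on machine $k$ only. In the remaining scenario all risky components vanish. The means and the estimates above are unchanged.

**Theorem 1.** *For every $m\ge2$, the worst case ratio of the mean value strategy, taken over all optimal solutions of (3), is exactly $2m-1$. This holds in the independent model and in the scenario model, where $m$ scenarios suffice. For two machines and two scenarios the ratio is exactly 3.*

**Choice of the optimal solution** Insisting on a basic solution does not help. Define $x$ within each class by a regular tournament. Split the safe jobs into $K$ groups of size $K$, and let risky job $u$ precede group $g$ exactly when $(u-g)\bmod K\le(K-1)/2$. Each safe job then has $(K+1)/2$ risky predecessors, and each risky job has at most $N/2$ safe predecessors. The same values $C_j$ remain feasible and tight, so we obtain an optimal vertex with $x$ integral.

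### 2.2 Analysis of the greedy strategy

Fix an integer $L\ge1$. Given the set $S$ of jobs already scheduled, the *$L$-greedy strategy* chooses a set $B$ of $L$ further jobs that minimises $F(S\cup B)$, and appends them in any order. The last batch may be smaller. The strategy of (Patkar et al., 2005) is the case $L=1$.

We recall their upper bound for $L=1$. Let $\rho_1\le\dots\le\rho_n$ be the sorted values of $\sum_k\bar p_j^k$. At step $i$, one of the $i$ smallest jobs is still available, so $F$ grows by at most $\rho_i$. By (1), every set of $i$ jobs has $F\ge(\rho_1+\dots+\rho_i)/m$. The ratio is therefore at most $m$.

To match this bound we make the strategy serve one machine at a time. The difficulty is that a neglected machine falls behind, which makes its jobs cheap. We counter this in two ways:

- The jobs of a neglected machine are rarely nonzero, but are then much longer than its lag. The lag therefore gives them almost no discount.
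- Deterministic fillers use up the lag before it grows. Few fillers are needed, so a good schedule can leave them to the end.

**Construction** Let $T$ be an integer, sufficiently large in terms of $m$ and $L$. Define

$$h_m=1/T,\qquad h_k=h_{k+1}^5,\quad d_k=h_{k+1}^2\quad(1\le k<m),$$

$$N=2/h_1,\qquad\mu_k=(1+11k/T)/N\quad(1\le k\le m).$$

The jobs are as follows.

- For each $k\le m$ there are $N$ *small jobs of type $k$*. Each independently takes time $h_k$ on machine $k$ with probability $\mu_k/h_k$, and time 0 otherwise.
- For each $k<m$ there are $2/d_k$ *fillers of type $k$*. Each has deterministic time $d_k$, called its size, on each of the machines $k+1,\dots,m$.

For large $T$ we have $L<N$ and $1/N\le\mu_k\le2/N\le h_k$. For $k<m$ we also have

$$\frac{2L}{N}\le d_k,\qquad m\sqrt{2h_k}\le d_k,\qquad\frac{d_k}{h_{k+1}}\le\frac1T,\tag{6}$$

and $6d_k\le d_{k+1}$ when $k<m-1$.

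For any fixed set $S$, we have $\operatorname{Var}X^k(S)\le N\mu_kh_k\le2h_k$. For $k<m$, Bernstein's inequality gives

$$\Pr\big[|X^k(S)-\bar X^k(S)|\ge d_k\big]\le2e^{-d_k^2/(5h_k)}\le2e^{-T/5}.\tag{7}$$

The sets chosen by the strategy depend only on the distributions, so (7) applies to them.

For a small job $j\notin R$ of type $i$, independence gives

$$\Delta(j\mid R)=\frac{\mu_i}{h_i}\,E\Big[\big(X^i(R)+h_i-\max_kX^k(R)\big)^+\Big].$$

This is at most $\mu_i$, and it has the two lower bounds

$$\Delta(j\mid R)\ge\mu_i\Big(1-\frac{F(R)-\bar X^i(R)}{h_i}\Big),\tag{8}$$

$$\Delta(j\mid R)\ge\mu_i\Pr\big[X^i(R)=\max_kX^k(R)\big].\tag{9}$$

**Behaviour of the strategy** Let $\lambda(S)$ be the total size of the fillers in $S$. We say that $S$ is *in phase $k$* if it contains all small jobs of types below $k$, not all small jobs of type $k$, and no job of either kind of type above $k$, and if moreover

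$$\bar X^i(S)\le\lambda(S)+3d_i\qquad\text{for all }i\le\min(k,m-1).\tag{10}$$

The empty set is in phase 1.

*Claim 3.* Let $S$ be in phase $k<m$, let $B$ be the next batch, and put $U=S\cup B$. Then $U$ is in phase $k$ or $k+1$, and it contains no filler of type above $k$.

*Proof.* Under $S$, every machine above $k$ has deterministic load $\lambda(S)$. By (2), (6) and (10), $F(S)\le\lambda(S)+4d_k$. A batch of $L$ small jobs is available and would add at most $2L/N\le d_k$. Hence

$$F(U)\le\lambda(S)+5d_k.\tag{11}$$

A filler of type above $k$ would raise the load of machine $m$ to at least $\lambda(S)+6d_k$. So $B$ contains no such filler.

The minimality of $B$ also gives

$$\Delta(j\mid U\setminus\{j\})\le\Delta(j'\mid U\setminus\{j\})\qquad\forall j\in B,\ j'\notin U.\tag{12}$$

Suppose that $B$ contains a small job $j$ of type $i>k$, and put $R=U\setminus\{j\}$. Since $\bar X^i(R)\ge\lambda(S)$, inequalities (8), (11) and (6) give

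$$\Delta(j\mid R)\ge\mu_i\Big(1-\frac{5d_k}{h_i}\Big)\ge\mu_i-\frac{10}{NT}>\mu_{i-1}.$$

By (12), $U$ then contains all small jobs of types below $i$. As $L<N$, this forces $i=k+1$, and it also forces $U$ to contain all small jobs of type $k$. It remains only to prove (10) for $U$.

Adding a filler never increases $\bar X^i-\lambda$, so (10) persists for $i<k$. When it is required for $i=k+1$, it follows from $\bar X^{k+1}(U)\le\lambda(U)+2L/N$.

Suppose that (10) fails for $i=k$. Then $B$ contains a small job $j$ of type $k$. With $R=U\setminus\{j\}$ and $\lambda=\lambda(R)=\lambda(U)$, we have

$$\bar X^k(R)>\lambda+2d_k.\tag{13}$$

Some filler $j'$ of type $k$ lies outside $U$. Otherwise these fillers would contribute 2 to $\lambda$ and nothing to machine $k$. Since the small jobs contribute at most 2 to $\bar X^k(R)$, this would contradict (13).

Consider the event that $|X^i(R)-\bar X^i(R)|<d_i$ for all $i\le k$, and that all small jobs of type $k+1$ in $R$ take time zero. There are at most $L$ such jobs. By (7), the event fails with probability

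$$\beta\le2me^{-T/5}+\frac{2L}{Nh_{k+1}}.$$

On this event:

- machine $k$ has load greater than $\lambda+d_k$;
- each machine $i<k$ has load at most $\lambda+4d_i\le\lambda+d_k$;
- each machine above $k$ has load exactly $\lambda$.

Thus machine $k$ attains the maximum, and adding $j'$ leaves the maximum unchanged. Off the event, $j'$ adds at most $d_k$. Using (9) and (6), we obtain

$$\Delta(j\mid R)\ge\frac{1-\beta}{N},\qquad\Delta(j'\mid R)\le\beta d_k\le2me^{-T/5}+\frac{2L}{NT}.$$

Now $N$ is a polynomial in $T$, and $2/(Nh_{k+1})=h_1/h_{k+1}\le T^{-4}$. For large $T$, the first increment therefore exceeds $1/(2N)$ and the second is below $1/(2N)$. This contradicts (12). $\square$

**Cost of the greedy schedule** Let $U_0=\emptyset$. For $1\le k<m$, let $U_k$ be the first set in phase $k+1$ reached at the end of a batch. By Claim 3, $U_k$ contains at most $L$ small jobs of type $k+1$, and all its fillers load machine $k+1$.

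For $1\le k<m$ it follows that $\bar X^k(U_k)\ge\lambda(U_{k-1})+N\mu_k$. By (10),

$$\lambda(U_k)\ge\lambda(U_{k-1})+N\mu_k-3d_k\ge\lambda(U_{k-1})+1.$$

Hence $\lambda(U_k)\ge k$. For $k\le m$ and $s>L$, the $s$-th small job of type $k$ comes after $U_{k-1}$. The mean load of machine $k$ at that point is at least $k-1+s/N$. Consequently

$$\mathrm{cost}(\Pi)\ge\sum_{k=1}^m\sum_{s=L+1}^N\Big(k-1+\frac sN\Big)\ge\frac{m^2N}{2}-Lm^2.\tag{14}$$

**Cost of an optimal schedule** Arrange the small jobs in $N$ rounds, each containing one job of every type, and put the fillers last. By (2), a prefix ending in round $s$ has $F\le s\mu_m+m\sqrt{2/T}$. The small jobs therefore contribute at most $(1+o(1))mN/2$ as $T\to\infty$.

There are at most $2m/d_1=mNh_2^3=o(N)$ fillers. Each contributes at most $4m$, because the filler sizes and the means of the small jobs each total at most $2m$. Thus $\mathrm{OPT}\le(1+o(1))mN/2$. Comparing this with (14) proves the following.

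**Theorem 2.** *For every $m\ge2$, the greedy strategy has worst case ratio exactly $m$. For every fixed $L$, the $L$-greedy strategy has worst case ratio at least $m$. The lower bounds hold under any tie-breaking rule, with independent processing times that take at most two values each.*

## 3 Best possible approximation of the stochastic problem

### 3.1 LP based approximation without aggregation

**Scenario model** Let scenario $s$ have probability $\pi_s$ and processing times $p_j^{ks}$. Patkar et al. derive (3) by averaging constraints over the scenarios, one machine at a time. The factor $m$ is lost in this step, because the most loaded machine varies with the scenario.

We keep the separate constraints. That is, we minimise $\sum_j\sum_s\pi_sC_j^s$ subject to (3b) and

$$C_j^s\ge p_j^{ks}+\sum_{i\ne j}p_i^{ks}x_{ij}\qquad\forall j,k,s.\tag{15}$$

This LP has polynomial size and value at most $\mathrm{OPT}$. Order and number the jobs by nondecreasing $C_j=\sum_s\pi_sC_j^s$.

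Fix $r$. Let $k(s)$ be a machine on which $\{1,\dots,r\}$ has the largest load in scenario $s$, and put

$$a_j=\sum_s\pi_s\,p_j^{k(s)s}.$$

Averaging the corresponding constraints (15) gives (4). By the choice of $k(s)$, we have $A_r=F(\{1,\dots,r\})$. Claim 1 now yields $F(\{1,\dots,r\})\le2C_r$. Summing over $r$, the schedule costs at most $2\,\mathrm{OPT}$.

**Independent model** We reduce this model to polynomially many scenarios by standard importance sampling. Let $q\le nm$ be the number of components with positive mean, and let $W$ be the average of $p_j^k/\bar p_j^k$ over these components.

Choose one of them uniformly, and draw its value $v$ with probability $v\Pr[p_j^k=v]/\bar p_j^k$. Draw all other components from their own distributions. The resulting law has density $W$ with respect to the original law. Record the matrix $(p_j^k/W)$ as a scenario.

All loads vanish when $W=0$. Hence the maximum load of a set $S$ in the recorded scenario has expectation $F(S)$. It is also at most $qF(S)$, by (1) and the inequality $p_j^k/W\le q\bar p_j^k$.

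By the Chernoff bound and a union bound, $O(qn/\varepsilon^2)$ equally weighted samples estimate all $2^n$ values $F(S)$ within a factor $1\pm\varepsilon$, with probability at least $1-2^{-n}$. The scenario algorithm then has ratio at most $2(1+\varepsilon)/(1-\varepsilon)$.

**Theorem 3.** *For any number of machines, the scenario model has a polynomial time 2-approximate algorithm. For every $\varepsilon>0$, the independent model has a randomised polynomial time algorithm that is $(2+\varepsilon)$-approximate with probability at least $1-2^{-n}$.*

### 3.2 Hardness for a fixed number of machines

**Ratios below 2** As in (Bansal and Khot, 2010) and (Sachdeva and Saket, 2013), jobs will correspond to vertices of a hypergraph. Those reductions use one machine for each hyperedge. We instead let a fixed number of machines sample hyperedges.

We use the main theorem of (Guruswami and Lee, 2018), with both of its integer parameters equal to $c$. For every $c\ge2$ and $\eta>0$ there is a $\delta>0$ such that it is NP-hard to distinguish the following cases for a $c^2$-uniform hypergraph $(V,E)$.

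- *Yes:* some $c$-colouring gives every hyperedge at least $c-1$ vertices of each colour.
- *No:* every vertex set of measure at least $\eta$ contains hyperedges of total measure at least $\delta$.

Our reduction allows arbitrary rational probability measures on $V$ and $E$. Write $w$ for the measure on $V$.

Give each vertex $v$ its own $1+\lfloor w(v)|V|/\eta\rfloor$ jobs. Then $n\ge|V|/\eta$, and a vertex set $I$ owns at most $(w(I)+\eta)n$ jobs. Choose a constant $m$ with $(1-\delta\eta^{c^2})^m\le\eta$.

To form a scenario, each machine independently draws a hyperedge, and then one uniformly random job from each of its vertices. These $c^2$ jobs take unit time on that machine. There are at most $(|E|n^{c^2})^m$ scenarios, so they can be listed in polynomial time.

In the *Yes* case, colour each job like its vertex. Schedule the colour classes in nonincreasing order of their numbers of jobs. The first $i$ classes place load at most

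$$c^2-(c-i)(c-1)\le c(i+1)$$

on any machine. The average class index of a job is at most $(c+1)/2$. Hence $\mathrm{OPT}\le nc(c+3)/2$.

In the *No* case, let $|S|\ge3\eta n$. Let $I$ be the set of vertices with at least an $\eta$ fraction of their jobs in $S$. Then $|S|\le\eta n+(w(I)+\eta)n$, so $w(I)\ge\eta$. Each machine therefore draws all its jobs from $S$ with probability at least $\delta\eta^{c^2}$. By the choice of $m$, $F(S)\ge(1-\eta)c^2$. Hence $\mathrm{OPT}\ge(1-3\eta)(1-\eta)nc^2$.

The ratio between the two bounds is $2(1-3\eta)(1-\eta)c/(c+3)$, which can be made arbitrarily close to 2.

**Two machines** By (Petrank, 1994), there is a constant $0<\gamma<1$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring leaves at least a $\gamma$ fraction of the edges monochromatic.

Given a graph, create $\deg(v)$ jobs for each vertex $v$ and one job for each edge, so that $n=3|E|$. A scenario selects a triple of jobs: the job of a uniformly random edge, and one uniformly random job of each endpoint. The triple takes unit times on machine 1. On machine 2, every job always takes time $3/n$.

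Each job belongs to the triple with probability $3/n$. Thus $Y=X^1(S)$ is an integer with mean $y=3|S|/n$, and

$$F(S)=y+E[(Y-y)^+].$$

Write $y=a+\tau$ with $a$ an integer and $0\le\tau<1$. For integer $Y$ we have $(Y-y)^+\ge(1-\tau)(Y-a)$, with equality when $Y\in\{a,a+1\}$. Therefore

$$F(S)\ge\varphi(y):=y+\tau(1-\tau).\tag{16}$$

The function $\varphi$ is nondecreasing and 2-Lipschitz. Put $\Phi=\sum_{i=1}^n\varphi(3i/n)$, so that $\Phi\le3n$.

If the graph is 3-colourable, colour the vertex jobs accordingly and give each edge job the third colour. Every triple then has one job of each colour, so each class has $n/3$ jobs. Scheduling class by class gives equality in (16) for every prefix. Hence $\mathrm{OPT}=\Phi$.

In the other case, take any schedule and colour the jobs by the third of the schedule in which they lie. Colour each vertex like a uniformly random one of its jobs. The expected fraction of monochromatic edges is at least $\gamma$. It equals the probability that the two vertex jobs of the triple share a colour.

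A triple with $Y=1$ after the first third and $Y=2$ after the second has three different colours. So for one of $y=1$ and $y=2$, the corresponding prefix $S$ has $\Pr[Y\ne y]\ge\gamma/2$. For this prefix,

$$F(S)-\varphi(y)=\tfrac12E|Y-y|\ge\gamma/4.$$

Each further job increases $\varphi$ by at most $6/n$ and does not decrease $F$. Hence at least $\gamma n/48$ prefixes exceed the bound (16) by at least $\gamma/8$. It follows that

$$\mathrm{OPT}\ge\Phi+\gamma^2n/384\ge(1+\gamma^2/1152)\,\Phi.$$

**Theorem 4.** *Consider the scenario model, with the number of scenarios part of the input. For every $0<\varepsilon<1$ there is a fixed $m$ for which approximation within $2-\varepsilon$ is NP-hard. For $m=2$, approximation within some constant greater than 1 is NP-hard.*

## 4 Summary

The two strategies of (Patkar et al., 2005) for stochastic vector jobs have worst case ratios exactly $m$ and $2m-1$. Independence of the processing times improves neither ratio. Fixed batches do not help the greedy strategy, and basic optimal solutions do not help the mean value strategy.

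The dependence on $m$ disappears when the scenario constraints are kept separate. The resulting ratio 2 is the best constant valid for all $m$, unless P = NP. This remains so even if the degree of the polynomial running time may depend on $m$, whereas the deterministic problem then has an approximation scheme.

Two questions remain open here. One is the best ratio in the scenario model for a particular $m$, which for two machines is now known to lie above 1 (unless P = NP) and to be at most 2. The other is whether the independent model has an approximation scheme for fixed $m$, since both reductions of Section 3.2 use correlation between jobs.
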